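# Tight bounds on bounded-degree certificates for semidefinite programming and their implications for exact duality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a semidefinite inequality of order $n$ in $m$ variables, where $1\le m\le n^2$. We determine, up to constant factors, how many real numbers a certificate must contain if it is checked by polynomial sign conditions of bounded degree in the data. The number of conditions and their degree in the certificate are unrestricted, and convexity is not assumed. Entries of slack matrices count toward the length. The worst-case lengths are: (i) $\Theta(n^2)$ for feasibility; (ii) $\Theta(n\sqrt m)$ for strong infeasibility; (iii) $\Theta(nm)$ for infeasibility, and likewise for the number of variables of a gap-free dual. The upper bounds in (ii) and (iii) come from nonconvex systems.

For $m$ of order $n^2$, it follows that Ramana's dual with $\mathrm O(n)$ levels has the optimal order of variables among all gap-free duals of bounded degree. For $5\le m\le n$, we also show that the size $\mathrm O(mn^2)$ of Ramana's system of the alternative is optimal among convex systems that are affine in the data and invariant under rotations.

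*Keywords:* Semidefinite programming; Exact duality; Theorems of the alternative; Lower bounds

## 1. Introduction

### 1.1. Problem of interest

Let $Q=(Q_0,\dots,Q_m)$ be a tuple of real symmetric $n\times n$ matrices, and consider

$$\sup\ c^{\mathrm T}x\quad\text{s.t.}\quad Q(x):=Q_0-\sum_{i=1}^m x_iQ_i\succeq0. \tag{P}$$

Write Feas and Inf for the sets of tuples $Q$ for which (P) is feasible and infeasible. Write SInf for the set of *strongly infeasible* tuples, those for which

$$U\succeq0,\qquad Q_0\bullet U=-1,\qquad Q_i\bullet U=0\quad(i=1,\dots,m) \tag{1}$$

has a solution. In general SInf is a proper subset of Inf.

Ramana [15] constructed a gap-free dual of (P), called ELSD, and a semidefinite system that is solvable exactly on Inf. Both have $\mathrm O(mn^2)$ variables, against $\mathrm O(n^2)$ in (1). In his concluding remarks he asked for versions with fewer variables. We study how far the number can be reduced, even if one is willing to leave semidefinite programming altogether.

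A *formula* is a finite Boolean combination of conditions $p=0$ and $p>0$, where the $p$ are real polynomials.

**Definition 1** (*Certificates*). A *certificate system of length $M$ and degree $D$* for a set $\mathcal A$ of tuples is a formula $\Phi(Q,y)$, with $y\in\mathbb R^M$, whose polynomials have degree at most $D$ in $Q$, such that

$$Q\in\mathcal A\iff \Phi(Q,y)\text{ holds for some }y.$$

The least such $M$ is denoted by $\ell_D(\mathcal A)$.

**Definition 2** (*Duals*). A *dual of degree $D$ in $M$ variables* is a problem

$$\inf\{\psi(Q,c,y)\mid y\in\mathbb R^M,\ \Phi(Q,c,y)\},$$

where the polynomial $\psi$ and the formula $\Phi$ have degree at most $D$ in $(Q,c)$. It is *gap-free* if its value equals that of (P) whenever (P) has an optimal solution.

The degree bound expresses that the dual is written down from the data with little computation. Some such restriction is needed, since quantifier elimination gives certificates of length zero.

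Any semialgebraic condition on $y$ alone, such as positive semidefiniteness, costs nothing. Thus the Lagrangian dual and ELSD have degree 1. A matrix inequality that involves the data is brought into this form with a slack matrix, whose entries are then counted as variables.

### 1.2. On exact duality

Facial reduction is due to Borwein and Wolkowicz [3], and its relation to ELSD was established in [16]. Other exact duals and certificates were given by Klep and Schweighofer [11], by Liu and Pataki [12] and, for second-order cones, by Hu [9]. The $m$ levels of ELSD can be replaced by $\mathrm O(n)$ levels; see Lourenço and Pataki [13]. Hence $\mathrm O(n^2\min\{m,n\})$ variables suffice. For strong infeasibility, the rank bound of Barvinok [1] and Pataki [14] gives certificates of length $\mathrm O(n\sqrt m)$.

### 1.3. Notation

We write $\mathcal S_n$ for the space of real symmetric $n\times n$ matrices, $A\bullet B$ for the trace inner product, $\|A\|$ for the associated norm, and $A\oplus B$ for the direct sum. Also, $a_+=\max\{a,0\}$.

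### 1.4. On the existing lower bounds

Facial reduction can require a number of steps linear in $n$ [17]. This limits one method of building duals, but it does not exclude shorter certificates of another kind.

Lower bounds for semidefinite lifts [8] concern the representation of a single convex set. Some are derived from the degree of the boundary [5, 8]. Such an invariant cannot distinguish Feas from Inf, which have the same boundary.

We know of no published lower bound that separates exact certificates from Lagrangian ones in the generality of Definition 1.

### 1.5. The main results

**Theorem 3** (Length of certificates). *There is an absolute constant $\gamma>0$ such that the following hold for all integers $1\le m\le n^2$ and $1\le D\le\gamma n$.*

(i) (Feasibility) $\ \gamma n^2/D^2\le\ell_D(\mathrm{Feas})\le2n^2$.

(ii) (Strong infeasibility) $\ \gamma n\sqrt m/D^2\le\ell_D(\mathrm{SInf})\le2n\sqrt m$.

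(iii) (Infeasibility) $\ \gamma nm/D^2\le\ell_D(\mathrm{Inf})\le3(n+1)(m+1)$.

(iv) (Zero gap) *Every gap-free dual of degree $D$ has at least $\gamma nm/D^2$ variables. There is a nonconvex gap-free dual of degree 1 with at most $3(n+1)(m+1)+1$ variables.*

For fixed $D$, passing from strong infeasibility to infeasibility therefore costs a factor of order $\sqrt m$. When $m$ is of order $n^2$, feasibility has certificates of quadratic length, while infeasibility needs cubic length. In that range the $\mathrm O(n^3)$ variables of [13] are optimal.

For $m\le n$, part (iii) improves on the $\mathrm O(mn^2)$ variables of ELSD by a factor of order $n$. The next theorem shows that this gain is impossible if the structural properties of ELSD are kept.

**Definition 4.** An *invariant convex system* has the form $\Psi(y,Q)\in\mathcal K$, $y\in\mathcal V$, where:

- $\mathcal V$ and $\mathcal E$ are finite-dimensional continuous real representations of $\mathrm{SO}(n)$;
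- $\mathcal K\subseteq\mathcal E$ is closed, convex and invariant;
- $\Psi$ takes values in $\mathcal E$ and is affine in $y$ and in $Q$ separately;
- $\Psi(gy,(gQ_ig^{\mathrm T})_i)=g\Psi(y,Q)$ for all $g\in\mathrm{SO}(n)$.

Its *size* is $\dim\mathcal V+\dim\mathcal E$.

Ramana's system of the alternative [15, Theorem 19] is of this form, with rotations acting by conjugation. Its size is $\mathrm O(mn^2)$ for $m\le n$.

**Theorem 5** (Invariant convex systems). *Let $5\le m\le n$. Every invariant convex system that is solvable exactly for $Q\in\mathrm{Inf}$ has size $\Omega(mn^2)$.*

Theorem 3 is proved in Section 3.3 and Theorem 5 in Section 4.

## 2. Derivation of the lower bound

### 2.1. A brief sketch of the derivation

Suppose that a polynomial program in few variables determines a function $\zeta$ of its data. We show that the level sets of $\zeta$ then contain many complex lines (Section 2.3). The level sets of a principal block of the inverse of a symmetric matrix contain few lines (Section 2.4). In Section 3, each kind of certificate is turned into a program that determines such a block.

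Counting the equations for a line to lie in a variety is classical; see [4]. Subvarieties of hypersurfaces have been used for lower bounds in algebraic complexity, for example in [7, 10]. Our difficulty is that a real formula may contain any number of equations and inequalities. We replace them by one critical point equation per variable, using a penalty function and a deformation by high even powers of the kind used in [2].

### 2.2. Some useful facts

The following facts are standard. Part (vi) is from [1, 14].

**Proposition 6.**

(i) *Any $s$ forms of positive degree on a complex vector space of dimension greater than $s$ have a common nonzero root.*

(ii) *An algebraic cone of codimension $s$ in $\mathbb C^d$ meets some $s$-dimensional subspace only at $0$.*

(iii) *A $\rho$-dimensional subspace of $\mathbb C^g$ on which the bilinear form $x^{\mathrm T}y$ vanishes has $2\rho\le g$. These subspaces form a variety of dimension $\rho(g-\rho)-\rho(\rho+1)/2$.*

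(iv) *If a commutative algebra over a ring $\Lambda$ is finitely generated as a $\Lambda$-module, then each of its elements is a root of a monic polynomial over $\Lambda$.*

(v) *Let $A\succeq0$. Then $\begin{bmatrix}A&r\\ r^{\mathrm T}&\tau\end{bmatrix}\succeq0$ for some $\tau$ iff $r$ is in the range of $A$. In that case every large $\tau$ works.*

(vi) *If $s$ linear equations have a positive semidefinite solution, they have one whose rank $\rho$ satisfies $\rho(\rho+1)/2\le s$.*

### 2.3. Programs with few variables have many flat directions

Let $\Omega\subseteq\mathbb R^d$ be open and nonempty, and let $\zeta:\Omega\to\mathbb R^\kappa$ be a rational map without poles in $\Omega$. Call $H\in\mathbb C^d$ *flat at $u$* if $\zeta(u+tH)=\zeta(u)$ for all small complex $t$.

**Definition 7.** A *program of degree $D$ in $K$ variables* consists of a polynomial $f(z)$, $z\in\mathbb R^K$, and a formula $\Phi(u,z)$ of degree at most $D$ in $u$. It *selects* $\zeta$ if, for every $u\in\Omega$:

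- the set $T_u=\{z\mid\Phi(u,z)\}$ is nonempty;
- $(z_1,\dots,z_\kappa)\to\zeta(u)$ along every minimizing sequence for $f$ on $T_u$.

**Theorem 8.** *Suppose that a program of degree $D$ in $K$ variables selects $\zeta$. Then, for all $u\in\Omega$ outside a proper algebraic set, every subspace $\mathcal H\subseteq\mathbb C^d$ of dimension greater than $2DK$ contains a nonzero direction that is flat at $u$.*

**Proof.** Write $\Phi$ as a finite disjunction of systems

$$p_a(u,z)=0\ \ \forall a,\qquad q_b(u,z)>0\ \ \forall b. \tag{2}$$

Choose an integer $e\ge1$ such that $2e$ exceeds the degrees in $z$ of $f$ and of all $p_a^2$ and $q_b^2$. Put $N(z)=\sum_lz_l^{2e}$. For each system (2) and each set $I$ of indices $b$, define

$$F_I=f(z)+\delta N(z)+\varepsilon^{-1}\Big(\sum_ap_a^2+\sum_{b\in I}(\delta-q_b)^2\Big).$$

*Step 1: Elimination.* Let $\Lambda=\mathbb R[u,\delta^{\pm1},\varepsilon^{\pm1}]$. The derivative $\partial F_I/\partial z_l$ is $2e\delta z_l^{2e-1}$ plus terms of smaller total degree in $z$. By induction on the degree, the monomials whose exponents are all at most $2e-2$ generate $\Lambda[z]/(\nabla_zF_I)$ as a $\Lambda$-module.

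Apply Proposition 6(iv) to $z_l$, and multiply the resulting monic polynomials over all systems (2) and all $I$. We obtain a nonzero $P_l\in\Lambda[w]$ such that

$$\nabla_zF_I(u,z)=0\ \Longrightarrow\ P_l(u,z_l,\delta,\varepsilon)=0 \tag{3}$$

for all complex $u,z$ and all $\delta,\varepsilon>0$.

Let $P_l^1(u,w,\delta)$ be the coefficient of the lowest power of $\varepsilon$ in $P_l$. Let $P_l^0(u,w)\ne0$ be the coefficient of the lowest power of $\delta$ in $P_l^1$. For $l\le\kappa$, factor in $\mathbb R(u)[w]$:

$$P_l^0(u,w)=(w-\zeta_l(u))^{\nu_l}R_l(u,w),\qquad R_l(u,\zeta_l(u))\not\equiv0. \tag{4}$$

From now on fix $u\in\Omega$ at which the coefficients of every $R_l$ are defined and every $R_l(u,\zeta_l(u))$ is nonzero. This excludes only a proper algebraic set. Fix also a system (2) whose solution set $T\subseteq T_u$ is nonempty and satisfies $\inf_Tf=\inf_{T_u}f$.

*Step 2: A line for each penalized problem.* For $\delta,\varepsilon>0$, the function

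$$F=f+\delta N+\varepsilon^{-1}\Big(\sum_ap_a^2+\sum_b(\delta-q_b)_+^2\Big)$$

is coercive and continuously differentiable in $z$. Let $z^{\delta,\varepsilon}$ minimize it, and put $I=\{b\mid q_b(u,z^{\delta,\varepsilon})<\delta\}$. Then $\nabla_zF_I(u,z^{\delta,\varepsilon})=0$.

Each of the $K$ components of $\nabla_zF_I(u+tH,z^{\delta,\varepsilon})$ is therefore a polynomial in $t$ of degree at most $2D$ with zero constant term. Its coefficient of $t^j$ is a form of degree $j$ in $H$. By Proposition 6(i), these at most $2DK$ forms vanish at some unit vector $H^{\delta,\varepsilon}\in\mathcal H$. Now (3) gives

$$P_l(u+tH^{\delta,\varepsilon},z_l^{\delta,\varepsilon},\delta,\varepsilon)=0\qquad\forall t\in\mathbb C. \tag{5}$$

*Step 3: The limit $\varepsilon\to0$.* For small $\delta$, the set $T^\delta=\{z\in T\mid q_b(u,z)\ge\delta\ \forall b\}$ is nonempty. Every $\bar z\in T^\delta$ satisfies

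$$F(z^{\delta,\varepsilon})\le f(\bar z)+\delta N(\bar z).$$

Since $f+\delta N$ is coercive, $z^{\delta,\varepsilon}$ stays bounded as $\varepsilon\to0$, and the sum multiplying $\varepsilon^{-1}$ in $F$ tends to zero. Along a subsequence, $(z^{\delta,\varepsilon},H^{\delta,\varepsilon})$ thus converges to some $(z^\delta,H^\delta)$ with $z^\delta\in T^\delta$ and

$$f(z^\delta)\le f(\bar z)+\delta N(\bar z)\qquad\forall\bar z\in T^\delta. \tag{6}$$

Divide (5) by the lowest power of $\varepsilon$ in $P_l$ and pass to the limit. This gives $P_l^1(u+tH^\delta,z_l^\delta,\delta)=0$ for all $t$.

*Step 4: The limit $\delta\to0$.* Each $\bar z\in T$ belongs to $T^\delta$ for all small $\delta$. By (6), $f(z^\delta)\to\inf_Tf$, and hence $z_l^\delta\to\zeta_l(u)$ for $l\le\kappa$. Let $H\in\mathcal H$ be an accumulation point of the unit vectors $H^\delta$. Dividing by the lowest power of $\delta$ and passing to the limit, we get

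$$P_l^0(u+tH,\zeta_l(u))=0\qquad\forall t\in\mathbb C,\ l\le\kappa.$$

For small $t$ we have $R_l(u+tH,\zeta_l(u))\neq0$. So (4) forces $\zeta_l(u+tH)=\zeta_l(u)$. □

### 2.4. A block of the inverse has few flat directions

Let $1\le k\le h$, and let $J$ consist of the first $k$ columns of the $h\times h$ identity matrix. On the positive definite matrices $B\in\mathcal S_h$ define

$$S(B)=J^{\mathrm T}B^{-1}J\in\mathcal S_k.$$

This map has $\kappa=k(k+1)/2$ components.

**Lemma 9.** *The flat directions of $S$ at $B=I$ form an algebraic cone of codimension at least $kh/2$ in the space of complex symmetric $h\times h$ matrices.*

**Proof.** Put $g=h-k$ and write $H=\begin{bmatrix}H_0&Y^{\mathrm T}\\ Y&A\end{bmatrix}$, with $A$ of order $g$. Then

$$S(I+tH)^{-1}=I+tH_0-t^2Y^{\mathrm T}(I+tA)^{-1}Y.$$

So $H$ is flat iff $H_0=0$ and $Y^{\mathrm T}A^jY=0$ for all $j\ge0$.

In that case let $Z$ be the span of the columns of all the $A^jY$, and put $\rho=\dim Z$. The form $x^{\mathrm T}y$ vanishes on $Z$, so $Z\subseteq Z^\perp$ and $\rho\le g/2$. Moreover $AZ\subseteq Z$.

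For fixed $Z$, the matrix $Y$ lies in a space of dimension $k\rho$. The inclusion $AZ\subseteq Z$ says that $x^{\mathrm T}Ay=0$ for $x\in Z$ and $y\in Z^\perp$. This amounts to

$$\rho(\rho+1)/2+\rho(g-2\rho)$$

independent linear conditions on $A$. By Proposition 6(iii), this number exceeds by $\rho$ the dimension of the family of possible $Z$.

The flat directions therefore have dimension at most $g(g+1)/2+kg/2$. Their codimension is at least $k(k+1)/2+kg/2\ge kh/2$. □

**Corollary 10.** *A program of degree $D$ that selects $S$ has at least $kh/(4D)$ variables.*

**Proof.** By Lemma 9 and Proposition 6(ii), some subspace $\mathcal H$ of dimension at least $kh/2$ contains no nonzero direction that is flat at $I$.

Suppose that $2DK<\dim\mathcal H$. Theorem 8 gives matrices $B_j\to I$ and unit vectors $H_j\in\mathcal H$ that are flat at $B_j$. We may assume that $H_j\to H$. The rational identity $S(B_j+tH_j)=S(B_j)$ holds wherever $B_j+tH_j$ is invertible. For large $j$ this includes the disc $|t|\le1/2$. In the limit, $H$ is flat at $I$, a contradiction. □

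## 3. Certificates for semidefinite systems

### 3.1. Short exact certificates

The upper bounds combine facial reduction [3, 16] with the rank reduction argument of [1, 14].

**Proposition 11.** *Let $A:\mathbb R^p\to\mathcal S_q$ be linear, let $\varphi$ be a linear form, and put $\mu=\min\{p,q\}$. Then $\varphi\ge0$ on $\{x\mid A(x)\succeq0\}$ iff there are $s\le\mu$ and matrices $V_1,\dots,V_{s+1}$ such that, identically in $x$,*

$$\mathrm{Tr}(V_i^{\mathrm T}A(x)V_i)=\lambda_i(x)\quad(i\le s),\qquad
\varphi(x)=\mathrm{Tr}(V_{s+1}^{\mathrm T}A(x)V_{s+1})+\lambda_{s+1}(x). \tag{7}$$

*Here $V_1,\dots,V_s$ have at most $\mu$ columns in total, and $V_{s+1}$ has at most $\mu$ columns. Each $\lambda_i$ is a linear combination of at most $p$ entries of $A(x)V_1,\dots,A(x)V_{i-1}$; in particular $\lambda_1=0$.*

**Proof.** If (7) holds and $A(x)\succeq0$, then $A(x)V_i=0$ for $i\le s$ by induction. Hence $\varphi(x)\ge0$.

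For the converse, start with $L_1=\mathbb R^p$. Given $L_i$, let $R_i$ be the sum of the ranges of the matrices $A(x)$, $x\in L_i$. If one of these matrices is positive definite on $R_i$, stop and put $s=i-1$. This includes the case $R_i=\{0\}$.

Otherwise, separation gives a nonzero $U\succeq0$ with range in $R_i$ such that $U\bullet A(x)=0$ on $L_i$. Choose such a $U$ of least rank $r$, and write $U=V_iV_i^{\mathrm T}$, where $V_i$ has $r$ columns. Put

$$L_{i+1}=\{x\in L_i\mid A(x)V_i=0\},\qquad\Delta=\dim L_i-\dim L_{i+1}.$$

The columns of $V_i$ are nonzero vectors of $R_i$, so $\Delta\ge1$. The space $\{V_i^{\mathrm T}A(x)V_i\mid x\in L_i\}\subseteq\mathcal S_r$ has dimension at most $\Delta$ and is orthogonal to $I$.

Suppose that it were also orthogonal to some $X$ that is not a multiple of $I$. Then a suitable $I+tX$ would be nonzero, singular and positive semidefinite, and $V_i(I+tX)V_i^{\mathrm T}$ would contradict the choice of $r$. Hence $\Delta\ge r(r+1)/2-1$. Together with $\Delta\ge1$, this gives $r\le\Delta$.

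Also $r\le\dim R_i-\dim R_{i+1}$, because $R_{i+1}\subseteq R_i$ is orthogonal to the columns of $V_i$. So the process stops, and the ranks sum to at most $\mu$.

At termination, Slater's condition holds for $A$ restricted to $L_{s+1}$ and $R_{s+1}$. Thus $\varphi(x)=U\bullet A(x)$ on $L_{s+1}$ for some $U\succeq0$. By Proposition 6(vi) we may take $U=V_{s+1}V_{s+1}^{\mathrm T}$ with at most $\mu$ columns.

Finally, a linear form that vanishes on $L_i$ is a combination of at most $p$ of the forms defining $L_i$. This gives the $\lambda_i$. □

The unknowns in (7) are the entries of the $V_i$ and the coefficients of the $\lambda_i$. There are at most $2q\mu+p\mu\le3pq$ of them. The finitely many choices of $s$, of the numbers of columns and of the entries used are expressed by a disjunction. The resulting formula has degree 1 in $(A,\varphi)$.

### 3.2. Three families of instances

In all three examples, $B\in\mathcal S_h$ is positive definite and $C\in\mathcal S_k$.

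**Example 12** (*Feasibility*). Let

$$Q_0=\begin{bmatrix}B&J\\ J^{\mathrm T}&C\end{bmatrix},\qquad Q_1=\dots=Q_m=0.$$

This instance is feasible iff $C\succeq S(B)$. On that set, every minimizing sequence for $\mathrm{Tr}(C)$ converges to $S(B)$.

**Example 13** (*Strong infeasibility*). For $w\in\mathbb R$, consider the following system in the variable $X\in\mathcal S_k$:

$$\begin{bmatrix}B&J\\ J^{\mathrm T}&X\end{bmatrix}\oplus[\,w-C\bullet X\,]\succeq0.$$

The first block says that $X\succeq S(B)$. The system is therefore infeasible iff

$$C\succeq0\quad\text{and}\quad w<C\bullet S(B). \tag{8}$$

In that case it is strongly infeasible. Indeed, put $V=\begin{bmatrix}-B^{-1}J\\ I\end{bmatrix}$. The inner product of $VCV^{\mathrm T}\oplus[1]$ with the constraint matrix is the negative constant $w-C\bullet S(B)$.

On the set (8) we have

$$\|C\|^2-2w>\|C-S(B)\|^2-\|S(B)\|^2,$$

and the left side has infimum $-\|S(B)\|^2$. So $C\to S(B)$ along every minimizing sequence for $\|C\|^2-2w$.

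**Example 14** (*Infeasibility and zero gap*). The variables are $a,v,s\in\mathbb R^k$ and $\sigma,\tau\in\mathbb R$, and we put $s_0=0$. Maximize $\sigma$ subject to

$$\begin{bmatrix}1&s_i\\ s_i&v_i+s_{i-1}\end{bmatrix}\succeq0\quad(i=1,\dots,k),\qquad
\begin{bmatrix}s_k&\sigma\\ \sigma&\tau\end{bmatrix}\succeq0,\qquad\sigma\le1, \tag{9}$$

and

$$r:=\begin{bmatrix}Ja\\ Ca-v\end{bmatrix}\ \text{ lies in the range of }\ G:=\begin{bmatrix}B\\ J^{\mathrm T}\end{bmatrix}. \tag{10}$$

Chains like (9) are familiar from [15, Section 4.2] and [17]. Condition (10) is equivalent to $v=(C-S(B))a$. We write it as a semidefinite constraint in one of two ways.

(a) *Few variables.* Impose $\begin{bmatrix}GG^{\mathrm T}&r\\ r^{\mathrm T}&\tau\end{bmatrix}\succeq0$, using Proposition 6(v). The program has $3k+2$ variables and order $h+3k+4$. Its data have degree 2 in $B$.

(b) *Small order.* Add a variable $b\in\mathbb R^h$. Place the $h+k$ entries of $Gb-r$ in distinct upper triangular positions of an otherwise zero symmetric matrix $R$ of order $\rho$, where $\rho(\rho+1)/2\ge h+k$. Impose $R\oplus(-R)\succeq0$. The program has $h+3k+2$ variables and order $2\rho+2k+3$. Its data are affine in $B$.

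**Lemma 15.** *In both versions the optimum is attained. It equals $0$ if $C=S(B)$ and $1$ otherwise. In particular, the system obtained by fixing $\sigma=1$ is infeasible iff $C=S(B)$.*

**Proof.** The origin is feasible. If $C=S(B)$, then $v=0$, and (9) gives successively $s_1=\dots=s_k=\sigma=0$.

Otherwise the range of $C-S(B)$ contains a vector $\bar v$ whose first nonzero entry is $\bar v_j=1$. Put $v=\eta^2\bar v$ and choose $a$ accordingly. Put $s_i=0$ for $i<j$ and $s_i=\eta$ for $i\ge j$. For small $\eta>0$, all the inequalities $s_i^2\le v_i+s_{i-1}$ hold. Since $s_k>0$, we may take $\sigma=1$ and $\tau$ large. □

### 3.3. Proof of Theorem 3

*Upper bounds.* For (i), use $x$ together with a square matrix $V$ such that $Q(x)=VV^{\mathrm T}$. For (ii), substitute $U=VV^{\mathrm T}$ in (1). By Proposition 6(vi), at most $\sqrt{2m+2}\le2\sqrt m$ columns are needed.

For (iii) and (iv), apply Proposition 11 to

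$$A(x_0,x)=\Big(x_0Q_0-\sum_ix_iQ_i\Big)\oplus[x_0].$$

Problem (P) is infeasible iff $-x_0\ge0$ on the cone $\{A\succeq0\}$. This proves the bound in (iii).

If (P) is feasible, the points of this cone with $x_0=0$ are its recession directions. So $\alpha$ bounds the value of (P) from above iff $\alpha x_0-c^{\mathrm T}x\ge0$ on the cone. Minimizing $\alpha$ subject to (7) gives the dual in (iv).

*Lower bounds.* We pad the examples with zero rows and columns and with unused variables. This changes neither their status nor their value.

Substitute the data of an example into a certificate system of length $M$. Regard $B$ as the parameter $u$. Regard $C$, the certificate $y$ and, in Example 13, the number $w$ as the variables $z$. We obtain a formula of degree at most $2D$ in $B$, with at most $M+\kappa+1$ variables. It selects $S$ with the following objectives:

- for Feas, use Example 12 and $f=\mathrm{Tr}(C)$;
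- for SInf or Inf, use Example 13 and $f=\|C\|^2-2w$;
- for Inf, use Example 14 with $\sigma=1$ and $f=0$.

For a gap-free dual, substitute Example 14 and add the condition $\psi<1/2$. By Lemma 15 the resulting formula is solvable in $y$ iff $C=S(B)$. So it also selects $S$, with $f=0$.

In every case, Corollary 10 and the inequality $\kappa+1\le2k^2$ give

$$M\ge\frac{kh}{8D}-2k^2\ge\frac{kh}{16D}\qquad\text{if }k\le\frac h{32D}. \tag{11}$$

Take $k=\lfloor\min\{k_0,h/(32D)\}\rfloor$, with the following parameters.

| Case | Example | $h$ | $k_0$ |
|---|---|---|---|
| (i) | 12 | $\lfloor n/2\rfloor$ | $n$ |
| (ii), and (iii) for $m\le4$ | 13 | $\lfloor n/2\rfloor$ | $\sqrt m$ |
| (iii), (iv) for $5\le m\le n$ | 14(a) | $\lfloor n/2\rfloor$ | $(m-2)/3$ |
| (iii), (iv) for $m>n$ | 14(b) | $\lfloor m/100\rfloor$ | $n/10$ |

If $\gamma$ is small, the assumption $1\le D\le\gamma n$ makes $n$ large and $k\ge1$. Each instance then has order at most $n$ and at most $m$ variables. In the last row one takes $\rho=\lceil n/5\rceil$, which suffices because $h+k\le n^2/50$.

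In every row $k_0=\mathrm O(h)$, so $k=\Omega(k_0/D)$. Hence (11) gives $M=\Omega(hk_0/D^2)$, as claimed.

There remains (iv) for $m\le4$. Take $k=1$ and $h=n-1$, and maximize $-X$ subject to the first block of Example 13. The optimum $-S(B)$ is attained. Add to the dual a variable $w$ and the equation $\psi=-w$, and put $f=-w$. This program selects $S$, so $M+1\ge(n-1)/(4D)$. □

## 4. On invariant convex systems

Symmetry assumptions have been used to bound the size of semidefinite lifts, for instance in [6]. Here symmetry lets us average a certificate over the stabilizer of an instance. We need the following standard fact.

**Lemma 16.** *Let $n$ be large and $l=\lfloor n/2\rfloor$. A representation of $\mathrm{SO}(n)$ of dimension less than $\binom l3$ is a direct sum of copies of the trivial representation, $\mathbb R^n$, the skew-symmetric matrices and the traceless symmetric matrices.*

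**Proof.** These four representations are absolutely irreducible, with highest weights $0$, $e_1$, $e_1+e_2$ and $2e_1$. A weight with $j\ge3$ nonzero coordinates has a Weyl orbit of size at least $2^{j-1}\binom lj\ge\binom l3$, and so cannot occur.

Any remaining highest weight $\lambda$ has either $\lambda_1\ge2$ and $\lambda_2\ge1$, or $\lambda_1\ge3$ and $\lambda_2=0$. Then $\lambda-(e_1-e_3)$, respectively $\lambda-(e_1-e_2)-(e_1-e_3)$, is a weight with three nonzero coordinates. □

**Proof of Theorem 5.** We may assume that $n$ is large. We may also assume that Lemma 16 applies to $\mathcal E$, since otherwise the size is already $\Omega(n^3)$. Put

$$k=\min\{\lfloor(m-1)/2\rfloor,\lfloor n/4\rfloor\}\ge2,\qquad\nu=\tbinom n2.$$

For an arbitrary real $k\times k$ matrix $C$, take the $k+1$ blocks of order two in (9), with $\sigma=1$ and $v=Ca$. Pad with zeros to obtain an instance $Q^C$ of order $n$ in $m$ variables. As in Lemma 15, $Q^C$ is infeasible iff $C=0$. The data are affine in $C$, and only the $k$ matrices that multiply $a_1,\dots,a_k$ depend on $C$.

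Every $Q^C$ is fixed by the compact group

$$\Gamma=\{\pm I_2\oplus\dots\oplus\pm I_2\oplus g\mid g\in\mathrm{SO}(n-2k-2)\}.$$

The solution set of the system for $Q^0$ is nonempty, closed, convex and $\Gamma$-invariant. Averaging gives a solution $y$ that is fixed by $\Gamma$. The linear map

$$L(C)=\Psi(y,Q^C)-\Psi(y,Q^0)$$

takes $\Gamma$-fixed values. It is injective, since otherwise $y$ would solve the system for a feasible $Q^C$. So it has rank $k^2$.

Write $\mathcal E=\mathcal E_0\oplus\mathcal E_1$, where $\mathcal E_0$ collects the trivial summands and $\mathcal E_1$ the others. We bound the ranks of the two components of $L$.

*The component in $\mathcal E_1$.* The $\Gamma$-fixed subspaces of the three nontrivial representations in Lemma 16 have dimensions $0$, $k+1$ and $3k+3$. The last two representations have dimension at least $\nu$. This component therefore has rank at most $(3k+3)\dim\mathcal E/\nu$.

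*The component in $\mathcal E_0$.* The part of each $\mathcal E_0$-coordinate of $\Psi$ that is linear in $Q$ has the form $\sum_j\phi_j(y)\bullet Q_j$, where $\phi_j:\mathcal V\to\mathcal S_n$ is affine and equivariant. The traceless part of $\phi_j$ is linear, because no nonzero traceless symmetric matrix is invariant. By Schur's lemma, such linear maps form a space of dimension at most $\dim\mathcal V/\nu$.

For our fixed $y$, all the matrices $\phi_j(y)$ thus lie in one subspace of $\mathcal S_n$ of dimension at most $1+\dim\mathcal V/\nu$. Only $k$ of the $Q_j$ vary with $C$, so this component has rank at most $k(1+\dim\mathcal V/\nu)$.

Adding the two bounds gives

$$k^2\le k+6k(\dim\mathcal V+\dim\mathcal E)/\nu.$$

The size is therefore at least $(k-1)\nu/6=\Omega(mn^2)$. □

## 5. Concluding remarks

Exact certificates are already long for blocks of order two. In Example 14(b), write each equation as a pair of scalar inequalities, and take $m=n$, $h=\lfloor n/4\rfloor$ and $k=\lfloor h/(32D)\rfloor$. For fixed $D$, inequality (11) shows that infeasibility certificates for this class have length $\Omega(n^2)$. For blocks of order one, Farkas' Lemma uses $n$ multipliers.

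The lower bound in Theorem 3(iii) must weaken as $D$ grows. The coefficients of the $\lambda_i$ in (7) can be eliminated by rank conditions, which involve minors of order at most $m+1$. Hence $\ell_{m+1}(\mathrm{Inf})\le2(n+1)^2$. In particular, the cubic bound does not extend to arbitrary polynomial time verifiers over the reals. For $m=n^2$ and $D\le\gamma n$, the proof above gives the stronger estimate $\Omega(n^3/D)$, so length $\mathrm O(n^2)$ requires degree $\Omega(n)$. We do not know the exact trade-off between length and degree.

One part of Ramana's question remains open. For $m=o(n^2)$, the least number of variables of a gap-free *semidefinite* dual of bounded degree lies between $\Omega(nm)$ and $\mathrm O(n^2\min\{m,n\})$. For $5\le m\le n$, Theorem 5 shows that a convex system of the alternative of size $o(mn^2)$ would have to be nonlinear in the data or break the rotational symmetry.
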